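# Model-Free Goal-Based RL under Single-Step Coverage: Polynomial Depth in General, Horizon-Free Depth in Reversible Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-goal trees solve a deterministic shortest path problem of horizon $H$ with $\log H$ successive value functions, where Bellman's equation uses $H$. Their analysis assumes that each value function is accurate everywhere. We ask whether the saving survives when functions are accurate only on average, and the data cover only the single steps of a good policy, with concentrability $C$.

In general it does not. We consider model-free methods that may train any predictors on any tuples of states, but obtain states only by resetting and simulating forward. With polynomial simulation per label and inverse-polynomial prediction error, such methods need $\tilde\Omega(\min\{H,\sqrt{CH}\})$ successive rounds of learning in the worst case.

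We then give two ways around this bound. If the data cover whole segments of a good trajectory and step costs are bounded, a fitted sub-goal tree loses only a factor $\log H$ in cost per step. If instead the moves, costs and data distribution are reversible and the start density is known, single-step coverage suffices: $O(\sqrt C/\epsilon)$ rounds give excess cost $\epsilon H$ and failure probability $2\epsilon$, for every horizon. For fixed $C$ and $\epsilon$, the latter algorithm yields a planner that is polynomial in $H$, independent of the number of states, and uses no function approximation.

## 1 Introduction

Fitted dynamic programming (DP) builds a value function through a chain of regressions, each using targets produced by the previous one. With Bellman's equation, the chain is as long as the horizon $H$. Jurgenson et al. (2020) proposed to shorten it in goal-based reinforcement learning (RL) through the *sub-goal tree* (SGT) recursion
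$$V_k(s,g)=\min_m\{V_{k-1}(s,m)+V_{k-1}(m,g)\},$$
which ends after $\log_2H$ steps. The same promise motivates recent divide-and-conquer methods for long-horizon tasks (Park et al., 2025).

The guarantee for this recursion requires a small error at every pair of states, and Jurgenson et al. left average-case errors as an open problem. The distinction matters because learning only controls the error on its training distribution. For Bellman-type methods, it is enough that this distribution cover the individual transitions of a good policy. Can a divide-and-conquer method, possibly one not yet invented, reach logarithmic depth from the same data?

Our first result is that no model-free method can, in the sense defined in Section 3. We allow any supervised task on tuples of states and solve it almost as well as the Bayes predictor. Even with two actions and constant coverage, about $\sqrt H$ rounds are necessary. With $H$ actions and coverage $O(H)$, the $H$ rounds of Bellman's equation are optimal up to a logarithm.

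We next identify what restores the saving. One sufficient condition is coverage of segments at every level of the tree, under which we give a short $L_2$ analysis of SGTs.

Our main positive result needs no segment coverage. When every move can be undone, as in geometric motion planning, and the data come from a reversible walk, control reduces to a number of *evaluations of the behavior policy* that does not depend on $H$. A recursion of constant depth can then be unrolled by sampling. Thus, for fixed coverage and accuracy, these systems admit near-optimal planning with polynomially many simulator calls and no assumption on the form of values or policies.

## 2 Related work

Triangle-inequality backups in RL go back to Kaelbling (1993). Park et al. (2025) make them practical by restricting sub-goals to states on a data trajectory. Jeon & Lee (2026) and Chowdhury et al. (2026) note limitations of particular updates of this kind, and combine them with temporal differences. Our lower bound applies to all updates in our model, and already in deterministic systems.

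Average-case error propagation for Bellman's equation is classical (Kakade & Langford, 2002; Munos & Szepesvári, 2008). Proposition 1 is the guarantee of Bagnell et al. (2003), and Proposition 2 adapts their argument to a tree.

Sun et al. (2019) define model-free methods by restricting how states are accessed, and we follow this idea. Other lower bounds concern exploration with a regression oracle (Golowich et al., 2024) and agnostic learning with resets (Krishnamurthy et al., 2025). We instead count rounds in a problem that regression does solve, as Karbasi & Larsen (2024) do for boosting. Hiding global structure in tree-like neighborhoods is familiar from distributed lower bounds (Kuhn et al., 2016). The added difficulty here is that a learned predictor can depend on an unbounded neighborhood.

Sparse sampling is independent of the number of states, but exponential in the horizon (Kearns et al., 2002). Laidlaw et al. (2023) replace the horizon in the exponent by an instance-dependent quantity, which is small when the values of the random policy are informative. We prove that in covered reversible systems, a bounded number of such evaluations, with suitable rewards, always suffices.

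The optimization inside that result is known. It is the primal-dual method of Chambolle & Pock (2011), analyzed as in He & Yuan (2012). Jacobs et al. (2019) preconditioned it by a Laplacian to obtain iteration counts independent of grid size, and Lee et al. (2013) used electrical flows similarly. Solving Laplacian systems by local random walks (Andoni et al., 2019) and unrolling rounds into local queries (Parnas & Ron, 2007) are also known. Our contribution is to show that the coverage condition of RL controls this iteration, and to turn its inexact output into a policy.

## 3 Problem Formulation and Notation

An environment has a measurable state space $S$, a set of $A$ actions, deterministic dynamics $f(s,a)$, and costs $c(s,a)\in[0,1]$. An episode starts from a distribution $\rho$ and ends in a goal set $G$, where $\rho(G)=0$. Multiple goals are included by making the goal part of the state.

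Data come from a reset distribution $\mu$ and a behavior policy $\beta$. We write $\nu$ for the law of $(s,a)$ with $s\sim\mu$ and $a\sim\beta(\cdot|s)$.

**Single-step coverage.** For $C,H\ge1$, a policy is *$(C,H)$-covered* if it reaches $G$ in at most $H$ steps in expectation, and
$$\sum_{t\ge0}\Pr[(s_t,a_t)\in\cdot\ \text{ and the episode has not ended}]\le CH\,\nu(\cdot).$$
This is the usual single-policy concentrability condition. It implies that the start density $r=d\rho/d\mu$ satisfies $r\le CH$.

**Model-free programs.** A program of *width* $q$ holds handles to at most $q$ states. It acquires a state by a fresh draw from $\mu$ or $\rho$, or by applying an action to a state that it holds. For each held state it can read goal membership, $r(s)$, $c(s,\cdot)$, $\beta(\cdot|s)$, and the time index if there is one.

All other access to states goes through predictors. An *input* $x$ is a tuple of held states together with a string. A *predictor* sees the actual states in $x$ and returns a distribution over strings, which the program may read in full. Computation, randomness and calls to predictors are unlimited.

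**Learning.** A training program ends by producing an input $x$ and a string label $y$. A predictor $F$ is *$\eta$-accurate* for this program if
$$\mathbb E_x\,\mathrm{TV}\big(F(x),\ \mathrm{law}(y\mid x)\big)\le\eta .$$
This guarantee includes classification, regression with bounded labels, and conditional generation of action sequences.

A method of *depth* $R$ has $R$ rounds. In each round it receives accurate predictors for any finite number of training programs, which may call predictors from earlier rounds. A final program is then given a start state and controls the system. The states of its trajectory count toward its width. The method has width $q$ if all its programs do.

The model includes fitted $n$-step backups, hindsight relabeling, contrastive objectives, and SGT backups over sampled sub-goals. It also includes generated sub-goals that are specified by the actions leading to them. It excludes learned generators of predecessor states, exact minimization over all of $S$, and joint optimization of a predictor and its own targets within one round.

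**Notation:** We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. Unmarked norms are $L_2$ norms, under $\mu$ for functions of states and under $\nu$ for functions of state-action pairs.

## 4 A Lower Bound for Approximate Dynamic Programming

We first recall that single-step coverage suffices at depth $H$.

**Proposition 1** (Bagnell et al., 2003)**.** *Suppose that a $(C,H)$-covered policy always reaches $G$ within $H$ steps. Then a model-free method of depth $H$ and width $H+1$ reaches $G$ with probability at least $1-2ACH^2\eta$, given any $\eta$-accurate predictors.*

All proofs appear in the appendix. Our first main result limits how much of this depth can be saved.

**Theorem 1.** *For all integers $H\ge1$ and $A\ge2$, there is a deterministic environment with a continuous state space, $A$ actions, unit costs and uniform $\beta$, with the following properties.*

1. *A $(4A,H)$-covered policy always reaches the goal in $H$ steps.*
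2. *Let $\eta\in(0,1)$ and $\Lambda=\ln(8q^2/\eta)$. For every model-free method of width $q$ and depth $R$ with*
$$R+1\le\frac1{120}\min\Big\{\sqrt{AH/\Lambda},\ H/\Lambda\Big\},$$
*there are $\eta$-accurate predictors with which it reaches the goal with probability at most $\eta$.*

Suppose that $q$ and $1/\eta$ are polynomial in $H$. For $A=2$ the coverage is $8$, and the depth must be $\Omega(\sqrt{H/\log H})$. For $A=H$ it must be $\Omega(H/\log H)$, which matches Proposition 1 up to the logarithm. In either case, polylogarithmic depth forces $q/\eta\ge\exp(H/\mathrm{polylog}\,H)$.

The theorem concerns what follows from accuracy on the training distribution. A particular network may extrapolate beyond that distribution, but a guarantee of logarithmic depth would have to assume something of this kind.

In the hard environment, every state has a hidden position on a circle. One action advances the position, while a random action has zero drift. The goal is $\Theta(H)$ away. Positions are uniform under $\mu$, and different action sequences from a state never meet. Hence neither densities nor collisions reveal the correct action.

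Information about the position originates only near the start and the goal. We show that a round of learning extends the informative region by roughly the distance that a blind rollout can travel, which is $O(\sqrt{H\Lambda/A}+\Lambda)$. This holds even for predictors that look at many states at once or reason in hindsight.

**Why does the SGT recursion not double the horizon here?** Level $k$ must be accurate on optimal segments of length $2^k$. A behavior rollout follows such a segment with probability $A^{-2^k}$. After a few levels, a predictor can ignore all these segments and remain accurate. Theorem 1 shows that choosing the training distributions adaptively does not repair this.

## 5 RL Algorithms of Small Depth

### 5.1 Fitted Sub-Goal Trees with Segment Coverage

We first assume the missing coverage. Let $H=2^D$. As in Jurgenson et al. (2020), a policy here predicts states, and the cost of a single step can be queried directly.

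For each level $d$, let $X_d$ be a set of admissible start-goal pairs. Pairs in $X_0$ are legal steps, with costs in $[0,1]$, and tasks are drawn from a distribution on $X_D$. For $d\ge1$ we can sample pairs from a distribution $\nu_d$ on $X_d$. We can also sample sub-goals $m\sim\kappa_d(\cdot|s,g)$, for which $(s,m)$ and $(m,g)$ lie in $X_{d-1}$.

**Algorithm 1: Fitted SGT from random leaves.** For $d=1,\dots,D$:

1. Draw $(s,g)\sim\nu_d$ and $m\sim\kappa_d(\cdot|s,g)$. Descend to one leaf, choosing a uniformly random half at each level and splitting it with $\pi_{d-1},\dots,\pi_1$. Label $(s,m,g)$ with the cost of the leaf.
2. Fit $\hat Q_d$ to such examples. Let $Q_d$ denote the conditional mean of the label.
3. Let $\pi_d$ draw $K$ candidates from $\kappa_d$ and return the one with the smallest $\hat Q_d$.

**Proposition 2.** *Let $\pi^*$ be a stochastic SGT policy with expected cost $J^*$. Suppose that, at every level, $\pi_d^*\le B\kappa_d$, and the endpoints of a uniformly random level-$d$ segment of $\pi^*$ have law at most $C\nu_d$. If each $\hat Q_d$ has $L_2$ error at most $\delta$ on its training distribution, then the learned tree has expected cost at most*
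$$J^*+H\log_2(H)\big(2\sqrt{CK}\,\delta+e^{-K/B}\big).$$

Each label takes one cost query and $O(K\log H)$ predictions. Suppose that every $Q_d$ lies in a finite class $\mathcal F$ of $[0,1]$-valued functions. Standard least squares bounds then give excess cost $\epsilon H$ from a total number of cost queries polynomial in $B$, $C$, $1/\epsilon$, $\log|\mathcal F|$ and $\log H$. The price lies in $B$ and $C$, which now refer to whole segments.

### 5.2 Reversible Systems

We return to single-step coverage and the model of Section 3. An environment is *reversible* if there is a measurable involution of state-action pairs, of the form $(s,a)\mapsto(f(s,a),\bar a)$, that preserves $c$ and $\nu$. A random walk on an undirected graph, with resets from its stationary distribution, is an example.

**Theorem 2.** *Consider a deterministic reversible environment with a $(C,H)$-covered policy of expected cost $J^*$, and let $\epsilon\in(0,1/2)$. There is a model-free method of depth $\lceil9\sqrt C/\epsilon\rceil+1$ and width $\mathrm{poly}(A,C,H,1/\epsilon)$ with the following guarantee. Given any $\eta$-accurate predictors, with $\eta=(\epsilon/CH)^{O(1)}$, it reaches the goal with probability at least $1-2\epsilon$, at expected cost at most $J^*+\epsilon H$.*

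The method represents a policy by a *flow*, a function $\phi(s,a)$ that changes sign under reversal. For a flow $\phi$ and a function $u$ that vanishes on $G$, define
$$\mathrm{div}\,\phi(s)=1[s\notin G]\sum_a\beta(a|s)\phi(s,a),\qquad \nabla u(s,a)=\frac{u(s)-u(f(s,a))}2 .$$
A flow carries the start distribution to the goal when $\mathrm{div}\,\phi=r$. We seek a cheap such flow.

Let $L=\mathrm{div}\nabla+\lambda I$, and let $P$ be the transition operator of the behavior policy, stopped at $G$. With $\gamma=1/(1+2\lambda)$,
$$L^{-1}w=2\gamma\sum_{j\ge0}\gamma^jP^jw. \tag{1}$$
Thus $L^{-1}w$ is a multiple of the value of the behavior policy for the reward $w$. It can be learned in one round from that policy's own rollouts, and it carries information across the whole horizon. Let $\mathrm{Eval}(w)$ denote an estimate of it that vanishes on $G$.

**Algorithm 2: Control by repeated evaluation.** Set $T=\lceil9\sqrt C/\epsilon\rceil$, $\tau=\sqrt C H$ and $\lambda=\epsilon^2/(9H^2)$. Define, pointwise,
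$$\mathrm{shrink}(\phi)=\mathrm{sign}(\phi)\min\{CH,\ (|\phi|-\tau c/2)_+\}.$$

1. Start from $\phi_0=0$ and $u_0=0$. For $t=0,\dots,T-1$, set
$$\phi_{t+1}=\mathrm{shrink}(\phi_t+\tau\nabla u_t),\qquad u_{t+1}=u_t+\frac1{4\tau}\mathrm{Eval}\big(r-\mathrm{div}(2\phi_{t+1}-\phi_t)\big).$$
2. Let $\bar\phi$ be the average of $\phi_1,\dots,\phi_T$, and let $\phi=\bar\phi+\nabla\mathrm{Eval}(r-\mathrm{div}\,\bar\phi)$.
3. At a state $s\notin G$, take action $a$ with probability $\beta(a|s)\phi_+(s,a)/m(s)$, where
$$m(s)=\max\Big\{\sum_a\beta(a|s)\phi_+(s,a),\ \ r(s)+\sum_a\beta(a|s)\phi_-(s,a)\Big\}.$$
Give up with the remaining probability, or if $m(s)=0$, or after $\lceil2CH/\epsilon\rceil$ steps.

Only the $T+1$ evaluations are learned. Each flow value $\phi_t(s,a)$ is computed from their values at $s$ and $f(s,a)$.

The horizon cancels for a simple reason. Coverage gives a good flow of norm $O(\sqrt C H)$. The error of the iteration is this norm divided by $T$, and we tolerate error $\epsilon H$.

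### 5.3 Planning without Function Approximation

Replacing every regression by a sample average removes the need for a learner.

**Theorem 3.** *Under the assumptions of Theorem 2, a model-free program that uses no predictors reaches the goal with probability at least $1-2\epsilon$, at expected cost at most $J^*+\epsilon H$. It makes*
$$(ACH/\epsilon)^{O(\sqrt C/\epsilon)}$$
*simulator calls, all from states reached from its start state.*

The exponent is large, but it depends on neither the horizon nor the number of states.

Reversibility cannot be dropped. Theorem 1 with $A=2$ and $R=0$ shows that a model-free planner can need $e^{\Omega(H)}$ simulator calls at coverage $8$. Now add the two inverse actions to that environment, treat moves beyond the first or last layer as self-loops, and reset uniformly over all layers. The result is reversible with coverage at most $32$. Its search tree is still exponential, yet Theorem 3 solves it with $H^{O(1)}$ calls for fixed $\epsilon$.

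## 6 Conclusion

The logarithmic depth of sub-goal trees does not follow from average-case accuracy and single-step coverage, and no other model-free recursion in our model achieves it. It does follow from coverage of segments. In reversible systems, single-step coverage gives a depth that is independent of the horizon.

Three questions remain open: (1) what is the optimal depth at constant coverage, between $\sqrt H$ and $H$? (2) can learned backward models achieve small depth in all deterministic systems? (3) can the dependence on $C$ in Theorem 2 be made polylogarithmic?

## Appendix A: Proofs for Section 4

### Proof of Proposition 1

For $h=H-1,\dots,0$, draw $s\sim\mu$ and a uniform action $a$. Let the label $Q_h(s,a)$ indicate whether taking $a$ at time $h$, and then following $\pi_{h+1},\dots,\pi_{H-1}$, reaches $G$. Let $\pi_h$ be greedy for the predicted probability $\hat Q_h$. Accuracy gives $\mathbb E_\mu\max_a|\hat Q_h-Q_h|\le A\eta$.

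Telescoping along the covered policy's trajectory, the failure probability equals
$$\sum_h\mathbb E\big[Q_h(s_h,a_h)-Q_h(s_h,\pi_h(s_h))\big],$$
where terms after the goal is reached are zero. Each difference is at most $2\max_a|\hat Q_h-Q_h|$, and the law of $s_h$ before the goal is at most $CH\mu$. The sum is therefore at most $2ACH^2\eta$. ∎

### Proof of Theorem 1

**A random labeled tree.** Consider the Cayley tree of the free group generated by the actions, with directed edges $v\to va$. Split every vertex into two copies, one keeping its incoming edges and one its outgoing edges. The tree falls apart into $A$-regular trees, which we call *blocks*. A simple path enters a new block whenever it passes through a vertex without changing direction, and it never returns to an earlier block.

In each block, independently, draw a perfect matching as follows. Match a root to a uniform neighbor. Then, moving outward, match every unmatched vertex to a uniform child.

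This law is invariant under automorphisms of the block. Indeed, take a finite subtree with $n$ vertices that contains the root. A feasible pattern on its incident edges, with $l$ matched edges inside the subtree, has probability $A^{-1}(A-1)^{-(n-1-l)}$, wherever the root is.

Call the matched edges *up edges*. Every vertex of the Cayley tree has one incoming and one outgoing up edge. Also give every vertex an independent uniform mark in $[0,1]$. Let $z$ be the whole labeling. Its law is invariant under re-rooting at any fixed vertex.

The *shift* of an edge is $1[\text{up}]-1/A$. It has mean zero, absolute value at most $1$, and variance at most $1/A$. Set
$$k=2\sqrt{H\Lambda/A}+\Lambda\ge2,\qquad p=2e^{-\Lambda},\qquad \delta=q^2p=\eta/4 .$$
Bernstein's inequality gives the following fact.

$(\ast)$ *A fixed signed sum of the shifts of at most $2H$ edges in distinct blocks has absolute value at least $k$ with probability at most $p$.*

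**The environment.** Let $\Delta=H(1-1/A)/2\ge H/4$. A state is a triple $(h,\theta,z)$, with layer $h\in\{0,\dots,H\}$ and *position* $\theta$ on a circle of length $4\Delta$. For $h<H$, action $a$ increases $h$ by one, adds the shift of the root's edge $a$ to $\theta$, and re-roots $z$ at the end of that edge. In layer $H$, actions have no effect.

Let $\mathsf m$ be the law of $(\theta,z)$ with $\theta$ uniform and independent of $z$. Moving along any fixed word preserves $\mathsf m$. The reset distribution has a uniform layer in $\{0,\dots,H-1\}$ and $(\theta,z)\sim\mathsf m$. The start distribution is obtained by conditioning on $h=0$ and $\theta\in[0,\Delta]$. The goal is $\{h=H,\ \theta\in[2\Delta,3\Delta]\}$.

Following up edges adds $2\Delta$ to the position, and so reaches the goal. Re-rooting along the up edge preserves the law of $z$, since it is a bijection that agrees piecewise with fixed re-rootings. In each layer the position is independent of $z$ and uniform on a quarter of the circle. The occupancy is therefore at most $4AH\nu$, which proves part 1.

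**Local predictors.** A state assigns a position to every vertex of its tree, by adding shifts along forward edges and subtracting them along backward edges. Let $W_j$ be the set of positions within $5kj$ of $[0,\Delta]\cup[2\Delta,3\Delta]$. Write $d_j(v)$ for the distance from the position of $v$ to $W_j$.

The *$j$-cluster* of a state is the connected component of its root among the vertices with positions in $W_j$. It is empty if the root's position is outside $W_j$. The *$j$-view* is this rooted cluster together with its positions. It determines the $i$-views for $i\le j$. Together with the layer, it also determines everything that a program can read directly.

The *pattern* of an input consists of its string, the layers of its states, which of their labelings are re-rootings of each other, and the words that relate them. Because of the marks, these words are almost surely unique, and states from different draws are almost surely unrelated. The pattern is thus determined by the input, and also by the operations that produced it.

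A predictor is *$j$-local* if it is a function of the pattern and the $j$-views of the states in its input. We regard this function as defined on all lists of views.

Each draw made by a program starts a *component*, consisting of the vertices that it then visits from that draw. A run *escapes at $v$* if it visits a vertex $v$ with $d_j(v)>k$, and a forward descendant of $v$ whose total shift from $v$ is at least $k$ in absolute value.

**Lemma 1.** *A program of width $q$ that uses only $j$-local predictors escapes with probability at most $\delta$. If it does not escape, then $d_j$ differs by less than $2k+1$ between the ends of any visited forward path.*

*Proof.* Fix the index of a draw and a forward word, which together specify a vertex $v$. Let $\mathcal E$ be the part of the tree that hangs from the outgoing edges of $v$. It is a union of blocks.

Consider a modified run in which all proper descendants of $v$ are given the empty view. Condition on all randomness except the matchings in $\mathcal E$. This determines $d_j(v)$, and we may suppose that $d_j(v)>k$. No $j$-cluster then passes through $v$, so the modified run is determined as well. It visits at most $q$ descendants of $v$. By $(\ast)$, it escapes at $v$ with conditional probability at most $qp$.

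The two runs perform the same operations up to and including the first escape at $v$, since every earlier descendant lies outside $W_j$. Hence
$$\Pr[\text{escape at }v]\le qp\,\Pr[v\text{ is visited}].$$
Summing over draws and words gives $q^2p=\delta$.

Now take a visited forward path in a run with no escape. If it starts with $d_j>k$, then $d_j$ changes by less than $k$. Otherwise, its first vertex with $d_j>k$, if there is one, has $d_j\le k+1$. All later vertices have $d_j<2k+1$. ∎

**Lemma 2.** *Every training program of width $q$ that uses only $j$-local predictors has an $\eta$-accurate predictor that is $(j+1)$-local.*

*Proof.* A *script* $\sigma$ records the draws of a run, with their types and layers, its steps, which held states form the input, and the input string and label. There are countably many scripts.

Call a component *exposed* if it contributes a state to the input. Its *anchor* is the first such state. The anchor of any other component is the drawn state.

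For a fixed script, moving from drawn states to anchors preserves $\mathsf m$. The law $\mathbb P$ of the script and the anchors therefore has a density $g_\sigma$ with respect to counting measure times copies of $\mathsf m$. This density is the probability, over the program's coins and the reset layers, of following $\sigma$, multiplied by $4\cdot1[\theta\in[0,\Delta]]$ for each state drawn from $\rho$. It depends only on the $j$-views of the visited vertices.

Define $\tilde g_\sigma$ by evaluating the same function on altered views. In each exposed component, give the empty view to every vertex outside the anchor's $(j+1)$-cluster. The $j$-view of a vertex inside that cluster is determined by the anchor's $(j+1)$-view. So $\tilde g_\sigma$ depends on the exposed components only through their anchors' $(j+1)$-views. Let $\tilde{\mathbb P}$ be the measure with density $\tilde g_\sigma$.

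Let $\mathcal B$ be the event that some view is actually changed. Thus $\mathcal B$ says that a visited vertex of an exposed component has position in $W_j$ but lies outside the anchor's $(j+1)$-cluster. The two measures agree outside $\mathcal B$. We bound each of them on $\mathcal B$.

*The true measure.* If the run does not escape, Lemma 1 shows that $d_j$ varies by less than $4k+2\le5k$ within each component. A component that meets $W_j$ then lies entirely in $W_{j+1}$, and hence in one $(j+1)$-cluster. So $\mathbb P(\mathcal B)\le\delta$.

*The altered measure.* Fix $\sigma$ and draw the anchors independently from $\mathsf m$. Condition on the unexposed anchors and on the $(j+1)$-views of the exposed ones. This fixes $\tilde g_\sigma$.

Consider a scripted vertex $v$ of an exposed component that lies outside its anchor's cluster. The path from the anchor to $v$ has at most $H$ backward edges, followed by at most $H$ forward edges. Let $v'$ be its first vertex with position outside $W_{j+1}$, possibly the anchor itself. The anchor's view determines $v'$ and does not depend on edges beyond $v'$.

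Discard the at most two edges at the vertex where the path changes direction. The remaining edges from $v'$ to $v$ lie in distinct blocks, entirely beyond $v'$. Their shifts are therefore still independent, with their original law. For $v$ to have position in $W_j$, their signed sum must have absolute value at least $5k-2\ge k$.

By $(\ast)$ and a union bound, $\mathcal B$ has conditional probability at most $qp\le\delta$. Integrating against $\tilde g_\sigma$ and summing over scripts,
$$\tilde{\mathbb P}(\mathcal B)\le\frac\delta{1-\delta}\tilde{\mathbb P}(\mathcal B^c)=\frac\delta{1-\delta}\mathbb P(\mathcal B^c)\le2\delta .$$
Consequently $\|\mathbb P-\tilde{\mathbb P}\|_1\le3\delta$.

*The predictor.* An input is equivalent to its pattern and its exposed anchors. To obtain the $\tilde{\mathbb P}$-density of $(x,y)$, sum $\tilde g_\sigma$ over scripts with that pattern and label, and integrate out the unexposed anchors. The result depends only on $y$, the pattern and the $(j+1)$-views.

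Normalize it over $y$ to define $F(x)$, using a fixed default where the normalizer is zero or infinite. Then $F$ is $(j+1)$-local. Writing $\mathbb P_x$ and $\tilde{\mathbb P}_x$ for the marginals of the input,
$$2\,\mathbb E_x\mathrm{TV}\big(F(x),\mathrm{law}(y|x)\big)\le\|\mathbb P-\tilde{\mathbb P}\|_1+\|\mathbb P_x-\tilde{\mathbb P}_x\|_1\le6\delta\le2\eta .\qquad\blacksquare$$

**Completing the proof.** By Lemma 2 and induction, every request in round $j$ can be answered by an $\eta$-accurate, $j$-local predictor. The final program then uses only $R$-local predictors.

The assumption on $R$ gives $5k(R+1)\le H/8\le\Delta/2$. A successful trajectory starts with $d_R=0$ and passes within distance $1$ of the middle of a gap between the start and goal arcs. At that point,
$$d_R\ge\Delta/2-1-5kR\ge5k-1\ge2k+1 .$$
By Lemma 1 this requires an escape, which has probability at most $\delta\le\eta$. ∎

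## Appendix B: Proofs for Section 5

### Proof of Proposition 2

Let $v_d(s,g)$ be the expected cost of a uniformly random leaf of the learned level-$d$ tree. Then $v_0$ is the step cost, and
$$Q_d(s,m,g)=\tfrac12\big(v_{d-1}(s,m)+v_{d-1}(m,g)\big),\qquad v_d=\mathbb E_{m\sim\pi_d}Q_d .$$
Let $\sigma_d$ be the law of a uniformly random level-$d$ segment of $\pi^*$. Since $\mathbb E_{\sigma_d}\mathbb E_{\pi^*_d}Q_d=\mathbb E_{\sigma_{d-1}}v_{d-1}$, the learned cost $J$ satisfies
$$\frac{J-J^*}H=\sum_{d=1}^D\mathbb E_{\sigma_d}\big[\mathbb E_{\pi_d}Q_d-\mathbb E_{\pi_d^*}Q_d\big].$$

Fix $(s,g)$, and apply rejection sampling for $\pi^*_d$ to the candidates $m_1,\dots,m_K$. Each is accepted with probability $1/B$. This couples them with $m^*\sim\pi_d^*$ so that $m^*$ is a candidate, except with probability at most $e^{-K/B}$.

When it is a candidate, the selected sub-goal has $Q_d$-value at most
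$$Q_d(s,m^*,g)+2\max_i|\hat Q_d-Q_d|(s,m_i,g).$$
Otherwise the loss is at most $1$. Under $\sigma_d$, the square of this maximum has expectation at most $KC\delta^2$. Each level thus contributes at most $2\sqrt{CK}\delta+e^{-K/B}$. ∎

### Proof of Theorem 2

We work in the Hilbert spaces of square-integrable flows and of square-integrable functions vanishing on $G$. Reversibility gives $\langle\mathrm{div}\,\phi,u\rangle=\langle\phi,\nabla u\rangle$, and both operators have norm at most $1$.

Explicitly, $Pu(s)=1[s\notin G]\sum_a\beta(a|s)u(f(s,a))$. Then $\mathrm{div}\nabla=(I-P)/2$, which yields (1). For a positive operator $M$, write $\|u\|_M^2=\langle u,Mu\rangle$. Since $\mathrm{div}\nabla\preceq L$ and $\lambda I\preceq L\preceq2I$,
$$\|\nabla u\|\le\|u\|_L,\qquad\|\nabla L^{-1}w\|\le\|w\|_{L^{-1}},\qquad\|\lambda L^{-1}w\|\le\sqrt\lambda\,\|w\|_{L^{-1}}. \tag{2}$$
The first inequality also gives $0\preceq\nabla L^{-1}\mathrm{div}\preceq I$.

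Define the cost of a flow by $\Psi(\phi)=\mathbb E_\nu[c\phi_+]=\frac12\mathbb E_\nu[c|\phi|]$. It is convex and $\frac12$-Lipschitz.

Let $n\le CH$ be the density, with respect to $\nu$, of the covered policy's occupancy. Set $\phi^*(s,a)=n(s,a)-n(f(s,a),\bar a)$. Outside $G$, departures minus arrivals equal the start density. Using also $\mathbb E_\nu n\le H$, we obtain
$$\mathrm{div}\,\phi^*=r,\qquad\Psi(\phi^*)\le J^*\le H,\qquad|\phi^*|\le CH,\qquad\|\phi^*\|^2\le2\|n\|^2\le2CH^2. \tag{3}$$

**Lemma 3.** *Let $E$ be the sum of the $L_2$ errors of the $T+1$ evaluations in Algorithm 2. Its output satisfies*
$$\Psi(\phi)\le J^*+\frac{\epsilon H+E}2,\qquad\|r-\mathrm{div}\,\phi\|\le\frac\epsilon2+E,\qquad\|\phi\|\le3CH+E.$$

*Proof.* First suppose that the evaluations are exact. For $\omega=(\phi,u)$, define the self-adjoint operator
$$Z\omega=\big(\phi/\tau+\nabla u,\ \ \mathrm{div}\,\phi+4\tau Lu\big).$$
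By (2), $2|\langle\phi,\nabla u\rangle|\le\|\phi\|^2/(2\tau)+2\tau\|u\|_L^2$. Hence
$$\tfrac12\big(\|\phi\|^2/\tau+4\tau\|u\|_L^2\big)\le\|\omega\|_Z^2\le\tfrac32\big(\|\phi\|^2/\tau+4\tau\|u\|_L^2\big). \tag{4}$$

Let $\Psi_0$ equal $\Psi$ on flows with $|\phi|\le CH$, and $+\infty$ elsewhere. Then shrink is the proximal map of $\tau\Psi_0$. With $\omega_t=(\phi_t,u_t)$, the two updates are equivalent to
$$Z(\omega_t-\omega_{t+1})\in\big(\partial\Psi_0(\phi_{t+1})-\nabla u_{t+1},\ \ \mathrm{div}\,\phi_{t+1}-r\big). \tag{5}$$

Take the inner product of (5) with $\omega_{t+1}-\omega$, where $\omega=(\phi^*,u)$ and $u$ is arbitrary. Convexity and $\mathrm{div}\,\phi^*=r$ give
$$
\begin{aligned}
\Psi(\phi_{t+1})-\Psi(\phi^*)+\langle u,\,r-\mathrm{div}\,\phi_{t+1}\rangle
&\le\langle Z(\omega_t-\omega_{t+1}),\,\omega_{t+1}-\omega\rangle\\
&\le\tfrac12\|\omega_t-\omega\|_Z^2-\tfrac12\|\omega_{t+1}-\omega\|_Z^2 .
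\end{aligned}
$$
For $\|u\|_L\le1$, (3) and (4) give $\frac12\|\omega\|_Z^2\le\frac92\sqrt CH$. Average over $t$ and maximize over such $u$. Writing $w=r-\mathrm{div}\,\bar\phi$, we get
$$\Psi(\bar\phi)+\|w\|_{L^{-1}}\le J^*+\frac{9\sqrt CH}{2T}\le J^*+\frac{\epsilon H}2\le\frac{3H}2 .$$

The output is $\phi=\bar\phi+\nabla L^{-1}w$, so $r-\mathrm{div}\,\phi=\lambda L^{-1}w$. Now (2) and $\sqrt\lambda=\epsilon/(3H)$ give all three claims with $E=0$.

It remains to account for errors. The right side of (5) is a monotone operator of $\omega_{t+1}$. If exact steps send $\omega,\omega'$ to $\omega_+,\omega'_+$, then
$$\big\langle Z\big((\omega-\omega')-(\omega_+-\omega'_+)\big),\ \omega_+-\omega_+'\big\rangle\ge0 .$$
So an exact step is nonexpansive in $\|\cdot\|_Z$.

An evaluation error $e$ perturbs the iterate by $(0,e/(4\tau))$, whose $Z$-norm is at most $\|e\|/\sqrt{2\tau}$. By (4), the flow part of any $\omega$ has norm at most $\sqrt{2\tau}\|\omega\|_Z$. Every $\phi_t$, and hence $\bar\phi$, therefore moves by at most the sum of the first $T$ errors.

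The final correction is an affine map of $\bar\phi$ with linear part $I-\nabla L^{-1}\mathrm{div}$, which has norm at most $1$. Its own error adds at most $\|e\|$. Thus the output is within $E$ of the exact output, and the claims follow. ∎

**Lemma 4.** *For any square-integrable flow $\phi$, consider the policy in step 3 of Algorithm 2, without the time limit. Its expected cost is at most $\Psi(\phi)$, its expected length is at most $\|\phi\|/2$, and it gives up with probability at most $\|r-\mathrm{div}\,\phi\|$.*

*Proof.* Outside $G$, write $\mathrm{out}=\sum_a\beta\phi_+$ and $\mathrm{in}=\sum_a\beta\phi_-$, so that $\mathrm{div}\,\phi=\mathrm{out}-\mathrm{in}$. Let $b_t$ be the density of expected visits outside $G$ during times $0,\dots,t$.

We have $b_0=r\le m$. If $b_t\le m$, then the actions taken during those times have density at most $\phi_+$. By reversibility, the resulting arrivals have density at most $\mathrm{in}$. Hence $b_{t+1}\le r+\mathrm{in}\le m$.

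The total occupancy therefore has density at most $\phi_+$, which bounds the cost and the length. In particular, the episode ends almost surely. The probability of giving up is at most
$$\int_{S\setminus G}(m-\mathrm{out})\,d\mu=\int(r-\mathrm{div}\,\phi)_+\,d\mu\le\|r-\mathrm{div}\,\phi\|.\qquad\blacksquare$$

Suppose that $E\le\epsilon/2$. By the two lemmas, the policy has expected cost at most $J^*+\epsilon H$, gives up with probability at most $\epsilon$, and has expected length at most $2CH$. By Markov's inequality, the time limit adds failure probability at most $\epsilon$. It thus suffices to perform each evaluation with error at most $\zeta=\epsilon/(2T+2)$.

**Learning one evaluation.** Each reward $w$ in the algorithm satisfies $|w|\le4CH$. It can be computed at a state by calling earlier predictors at that state and its $A$ successors.

Draw $s_0\sim\mu$ as the input, draw $j$ with probability $(1-\gamma)\gamma^j$, and run $\beta$ for $j$ steps. Let the label be $w(s_j)/\lambda$ if the walk avoids $G$, and $0$ otherwise. Since $1-\gamma=2\lambda\gamma$, (1) shows that its conditional mean is $L^{-1}w(s_0)$. Its magnitude is at most $Y=4CH/\lambda$.

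Replace the label by $0$ when $j$ exceeds a cutoff of order $\lambda^{-1}\log(Y/\zeta)$, and round it to a finite grid in $[-Y,Y]$. These can be chosen to change the conditional mean by at most $\zeta/2$.

Define $\mathrm{Eval}(w)$ outside $G$ as the mean of the predicted label, counting invalid strings as $0$. At each state, it differs from the true conditional mean by at most $2Y$ times the total variation error. Its $L_2$ error is therefore at most $\zeta/2+2Y\sqrt\eta$. This is at most $\zeta$ for $\eta=(\zeta/4Y)^2$.

There are $T+1$ rounds, and every program has width $\mathrm{poly}(A,C,H,1/\epsilon)$. ∎

### Proof of Theorem 3

For each evaluation, draw and store $K=\lceil(2Y/\zeta)^2\rceil$ independent seeds. A seed specifies the length $j$ and the random numbers used to choose actions in the label procedure above. Define $\mathrm{Eval}(w)(s)$ as the average of the $K$ labels obtained by starting at $s$ with these seeds. Once the seeds are drawn, this is a fixed function of $s$, and computing it needs no resets to $\mu$.

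Condition on the seeds of earlier evaluations. At each $s$, the estimate has bias at most $\zeta/2$ and variance at most $Y^2/K\le\zeta^2/4$. Its expected $L_2$ error is thus at most $\zeta$, and $\mathbb E[E]\le\epsilon/2$.

The bounds obtained from Lemmas 3 and 4 are affine in $E$. The guarantees of Theorem 2 therefore hold when we also average over the seeds.

Let $N_t$ bound the number of simulator calls needed to compute the first $t$ estimates at one state. A new estimate uses $K$ walks of polynomial length. After each walk, it computes the earlier estimates at $A+1$ states. Hence
$$N_{t+1}\le\mathrm{poly}(A,C,H,1/\epsilon)\,(N_t+1),\qquad N_0=0 .$$
An episode has at most $\lceil2CH/\epsilon\rceil$ decisions, each using the estimates at $A+1$ states. The total number of calls is $(ACH/\epsilon)^{O(T)}$, with $T=O(\sqrt C/\epsilon)$. ∎
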